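\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Condition}{Condition}[section]
\newtheorem{Remark}{Remark}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Ps{\mathbf{P}}
\def\Es{\mathbf{E}}
\def\Lc{\mathcal{L}}
\def\Ec{\mathcal{E}}
\def\Gc{\mathcal{G}}
\def\eps{\varepsilon}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ibd}{\boldsymbol{i}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[JSQ($d$) systems with restricted sampling]{Total Variation Equivalence for Join-the-Shortest-Queue-$d$ Systems with Restricted Sampling}
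\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the occupancy process of a Join-the-Shortest-Queue-$d$ system reveals how the $d$ servers are sampled. The system has $n$ servers and is in equilibrium, with $d\ge2$ and the load $\lambda<1$ fixed. Suppose that each sampled server is uniform and that, given one of them, each of the others takes any given value with probability at most $1/D$. Then the occupancy process on $[0,T]$ is within total variation distance $C\log n\sqrt{n(T+\log n)}/D$ of the one obtained under uniform sampling. In particular, on any regular graph of degree $D\gg\sqrt n(\log n)^{3/2}$, connected or not, the distance tends to $0$ if $T\ll D^2/(n\log^2n)$. If also $D\ll n/\log n$, then on every such graph it tends to $1$ when $T\gg D^2/n$. The main step encloses the stationary queue lengths between two vectors of independent birth and death queues.
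\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fix $d\ge2$ and $\lambda\in(0,1)$. We study $n$ exponential servers of unit rate, each with its own queue, fed by a Poisson stream of rate $n\lambda$. Every task inspects a random list of $d$ servers and joins a shortest queue in the list. When the list is uniform, this is the JSQ($d$) system of \cite{Mit01,VDK}. Its usual description is the occupancy process $Q^n$, where $Q^n_j(t)$ is the fraction of servers holding at least $j$ tasks at time $t$.

Wang and Wu \cite{WW} obtain a moderate deviation principle for $Q^n$. In their appendix, a change of measure is used to compare sampling with and without replacement on the moderate deviation scale. This suggests a more basic question. \emph{How much can the sampling rule be changed before the occupancy process shows it at all, and for how long must one then watch?} The observer sees every jump of every coordinate of $Q^n$, including those caused by the few longest queues. Only the labels of the servers are hidden.

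We answer this question in equilibrium, up to logarithmic factors. Call a sampling rule \emph{$D$-spread} if it lists distinct servers, each entry is uniform, and the conditional law of one entry given another has no atom larger than $1/D$. Theorem \ref{thm:upper} shows that, for every such rule, the law of the stationary occupancy process on $[0,T]$ is within
\[
C\,\frac{\log n\,\sqrt{n(T+\log n)}}{D}
\]
of the JSQ($d$) law in total variation. Theorem \ref{thm:lower} is a converse for $\sqrt n\le D\ll n/\log n$. If the conditional probabilities are on average of order $1/D$, an explicit statistic separates the two laws once $T\gg D^2/n+\log^3n$. Thus on \emph{every} regular graph of degree $D$ with $\sqrt n(\log n)^{3/2}\ll D\ll n/\log n$, the critical observation time is $D^2/n$ up to a factor $\log^2n$. Connectivity plays no role. For example, $n^{0.4}$ isolated JSQ($d$) systems of equal size, viewed together over a bounded time, cannot be told apart from a single one.

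Restricted sampling arises from data locality and from the wish to save random bits. The fluid limit of JSQ($d$) is known to persist on nearly regular graphs of diverging degree \cite{BMW}, and steady state versions for compatibility graphs are given in \cite{RM1,RM2}. Mitzenmacher \cite{Mit14,Mit16} observed that double hashing is empirically indistinguishable from uniform sampling. For balls and bins he proved that the load fractions agree up to $o(1)$, together with bounds on the maximum load. To our knowledge, the earlier results on the occupancy process of such systems are of law of large numbers type. A total variation bound transfers finer theorems as well, such as the functional central limit theorem of \cite{Gra} and the two-point concentration of the longest queue in \cite{LM}. In other models, the degree $\sqrt n$ is known as the threshold for universality of the Ising magnetization \cite{DM}, and entropy bounds for subsets of diffusions interacting on a graph are obtained in \cite{LYZ}.

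The proof encloses the stationary queue lengths between two vectors with i.i.d.\ coordinates. These are perturbations of the cavity queue (see \cite{BLP}) of size $\eta\asymp\sqrt{\log n/D}$. The enclosure is much wider than the fluctuations of $Q^n$. However, since each sampled server is uniform, the first order effect of this uncertainty on the routing probabilities is a function of $Q^n$ which is the same for all rules. An error of order $\eta^2$ remains, and $nT$ arrivals do not reveal it when $nT\eta^4$ is small.

The rest of the paper has four sections. Section \ref{sec:model} sets up the model and Section \ref{sec:results} states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove Theorems \ref{thm:upper} and \ref{thm:lower}. Appendix \ref{sec:app} contains a comparison inequality for Markov chains.

\section{Model setup and preliminary estimates}\label{sec:model}

Let $\N:=\{0,1,\dots\}$ and $[n]:=\{1,\dots,n\}$. Write $\nu(f)$ for $\int f\,d\nu$, and $a_n\ll b_n$ for $a_n/b_n\to0$. The positive constants $c,C$ may change between lines. They depend only on $(\lambda,d)$, as does the meaning of ``large $n$'' in Sections \ref{sec:model} and \ref{sec:upper}.

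A \emph{sampling rule} is the law $\Ps$ of a random list $I=(I_1,\dots,I_d)$ of distinct elements of $[n]$, and $\Es$ is the corresponding expectation. Tasks draw independent lists, and each joins the first shortest queue in its list. Uniform tie breaking is obtained by shuffling the list.

\begin{Condition}[$D$-spread rule]\label{con:spread}
For all $i,k\in[n]$ and $a\ne b$,
\[
\Ps(I_a=i)=\frac1n,\qquad \Ps(I_b=k\mid I_a=i)\le\frac1D .
\]
\end{Condition}

This condition forces $D\le n-1$ and is preserved by shuffling. We have three examples in mind.
\begin{itemize}
\item JSQ($d$) as in \cite{WW}: the list is uniform, and $D=n-1$.
\item The graph rule of \cite{BMW} on a $\Delta$-regular simple graph with $\Delta\ge d$: take a uniform vertex and $d-1$ distinct uniform neighbors, and shuffle. This rule is $(\Delta-1)$-spread. A disjoint union of cliques gives isolated JSQ($d$) systems.
\item Double hashing with $n$ prime: $I_a=U+aU'$ modulo $n$, where $U$ is uniform and $U'$ is an independent uniform nonzero residue. Here $D=n-1$.
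\end{itemize}

The queue lengths $X(t)$ form a Markov chain on $\N^n$, whose generator we denote by $\Lc$. In state $x$, server $i$ loses a task at rate $\one_{\{x_i\ge1\}}$ and gains one at rate $r_i(x):=\lambda\rho_i(x_i,x)$, where
\begin{equation}\label{eq:rho}
\rho_i(j,x):=\sum_{a=1}^d\Ps\big(x_{I_b}>j\text{ for }b<a,\ x_{I_b}\ge j\text{ for }b>a\ \big|\ I_a=i\big).
\end{equation}
Put $S_j(x):=\{i:x_i\ge j\}$ and $Q_j(x):=|S_j(x)|/n$. For $S\subset[n]$ define
\[
W(S):=\Ps(I_1,\dots,I_d\in S),\qquad
\ell_i(S):=\sum_{a=1}^d\Ps(I_b\in S\text{ for }b\ne a\mid I_a=i).
\]
The functions $\rho_i(j,\cdot)$ and $\ell_i$ are nondecreasing, are bounded by $d$, and do not depend on coordinate $i$. Moreover,
\begin{equation}\label{eq:increment}
n\,[W(S\cup\{i\})-W(S)]=\ell_i(S),\qquad i\notin S.
\end{equation}

In the \emph{common coupling}, several copies of the chain use the same arrival times, lists and service clocks. This coupling preserves the coordinatewise order (cf.\ \cite[Lemma 2.3]{LM}). Indeed, if $x\le x'$ and a task joins $i$ in state $x$ with $x_i=x'_i$, then it also joins $i$ in state $x'$.

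Let $V(x):=\sum_i\lambda^{-x_i/2}$ and $c_0:=(1-\sqrt\lambda)^2$. A task joins a queue no longer than that of the uniform server $I_1$. Therefore
\begin{equation}\label{eq:drift}
\Lc V\le\lambda(\lambda^{-1/2}-1)V-(1-\sqrt\lambda)(V-n)\le-c_0V+n.
\end{equation}
The empty state is accessible from every state. Hence the chain converges to a unique stationary law $\pi$, and $\pi(V)\le n/c_0$. Flow balance gives $\pi(Q_1)=\lambda$. We first need only a crude rate of convergence.

\begin{Lemma}\label{lm:mixing}
There is $B=B(\lambda,d)$ such that, for large $n$, if $\E V(X(0))\le n/c_0$ then the law of $X(n^B)$ is within $e^{-cn}$ of $\pi$ in total variation.
\end{Lemma}

\begin{proof}
Let $X^0\le X$ start empty, under the common coupling. Since $\pi$ also satisfies the hypothesis, it suffices to show that $X(n^B)=X^0(n^B)$ outside an event of probability $e^{-cn}$. The gap $\|X\|_1-\|X^0\|_1$ never increases.

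Divide time into blocks of length $2n$. Suppose that $V(X)\le e^{c_0n}$ at the start of a block. By \eqref{eq:drift} and Markov's inequality, with conditional probability at least $1/2$ we have $V(X)\le4n/c_0$ at its midpoint, and then $\|X\|_\infty\le M:=\lceil C\log n\rceil$. If the copies differ at the midpoint, pick $i$ with $X_i>X_i^0$. With probability at least $\frac12e^{-2\lambda dM}$, in the next $2M$ time units no list contains $i$ and the service clock of $i$ rings at least $M$ times. The gap then drops. So in such a block a positive gap drops with conditional probability at least $n^{-B_0}$, for an integer $B_0=B_0(\lambda,d)$.

Take $n^{B_0+3}$ blocks. We have $\E V(X(t))\le2n/c_0$ for all $t$. So, outside an event of probability $e^{-cn}$, all these blocks start with $V(X)\le e^{c_0n}$ and the initial gap is at most $n^2$. A binomial tail bound gives the result with $B=B_0+5$.
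\end{proof}

Finally, if $Y$ is a stationary chain with total jump rate at most $Cn$, then for any set $A$ of states
\begin{equation}\label{eq:visit}
\P(Y(s)\in A\text{ for some }s\le t)\le(1+Cnt)\,\P(Y(0)\in A).
\end{equation}
Indeed, on this event either $Y(t)\in A$ or $Y$ has jumped out of $A$.

\section{Total variation bounds}\label{sec:results}

Let $Q^n(t):=(Q_j(X(t)))_{j\ge0}$ with $X(0)\sim\pi$. Let $\hat Q^n$ be the stationary occupancy process of JSQ($d$), and $\bar Q^n$ that of the system which samples uniformly with replacement. Denote by $\TV_n(T)\in[0,1]$ the total variation distance between the laws of $(Q^n(t))_{0\le t\le T}$ and $(\hat Q^n(t))_{0\le t\le T}$.

\begin{Theorem}[Equivalence]\label{thm:upper}
Let $\lambda\in(0,1)$ and $d\ge2$. There is $C=C(\lambda,d)$ such that, for all $n\ge d$, every $D$-spread rule and all $T\ge0$,
\begin{equation}\label{eq:main}
\TV_n(T)\le C\,\frac{\log n\,\sqrt{n(T+\log n)}}{D}.
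\end{equation}
The same bound holds with $\bar Q^n$ in place of $\hat Q^n$.
\end{Theorem}

For a converse, the parameter $D$ must not be far from the best one for the rule. Put $w(i,k):=\Ps(I_2=k\mid I_1=i)$.

\begin{Theorem}[Separation]\label{thm:lower}
Let $\lambda\in(0,1)$ and $d\ge2$. Consider a sequence of $D$-spread rules, $D=D_n$, such that $\sqrt n\le D\ll n/\log n$ and
\begin{equation}\label{eq:tight}
\liminf_{n\to\infty}D\,\Es\,w(I_1,I_2)>0.
\end{equation}
If $T_n\gg D^2/n+\log^3n$, then $\TV_n(T_n)\to1$.
\end{Theorem}

\begin{Corollary}\label{cor:graph}
Let $\lambda\in(0,1)$ and $d\ge2$. Consider the graph rule on any sequence of $\Delta$-regular graphs with $\Delta=\Delta_n\gg\sqrt n(\log n)^{3/2}$.
\begin{itemize}
\item[(a)] If $T_n\ll\Delta^2/(n\log^2n)$, then $\TV_n(T_n)\to0$.
\item[(b)] If $\Delta\ll n/\log n$ and $T_n\gg\Delta^2/n$, then $\TV_n(T_n)\to1$.
\item[(c)] There are integers $m_d(n)=\log\log n/\log d+O(1)$, not depending on the graphs, such that the stationary maximum queue length is $m_d(n)-1$ or $m_d(n)$ with probability tending to one.
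\end{itemize}
\end{Corollary}

\begin{proof}
Take $D=\Delta-1$. For adjacent $i,k$ we have $w(i,k)\ge2/(d\Delta)$. So $\Es\,w(I_1,I_2)\ge4/(d^2\Delta)$, which gives \eqref{eq:tight}. Parts (a) and (b) now follow from the theorems. The maximum queue length is a function of the occupancy vector, and for $\bar Q^n$ the assertion in (c) is \cite[Theorem 1.3]{LM}. Apply Theorem \ref{thm:upper} with $T=0$.
\end{proof}

\begin{Remark}
For double hashing, \eqref{eq:main} gives $\TV_n(T_n)\to0$ whenever $T_n\ll n/\log^2n$. Theorem \ref{thm:lower} does not cover $D\asymp n$. Some upper restriction on $D$ is needed there, since JSQ($d$) itself satisfies \eqref{eq:tight} with $D=n-1$. We do not know whether the logarithms in \eqref{eq:main} can be removed. The bound is only polynomially small, so it does not transfer moderate deviation principles at all speeds.
\end{Remark}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

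By enlarging $C$ we may assume that $n$ is large and $D\ge\sqrt n$. With $B$ from Lemma \ref{lm:mixing}, set
\[
L:=(B+20)\log n,\qquad \eta:=\sqrt{2d^3L/D},\qquad \kappa:=\lambda^{1/4}.
\]
Then $\eta\to0$ uniformly in the rule, and $\eta^2\ge2L/n$.

\subsection{Comparison with independent queues}

Finner's inequality \cite{Fin} states the following. Let $\zeta_1,\dots,\zeta_n$ be independent, and let each of finitely many variables $F_e\ge0$ be a function of the $\zeta_k$ with $k$ in a set $A_e$. If $c_e\ge0$ and $\sum_{e:k\in A_e}c_e\le1$ for every $k$, then $\E\prod_eF_e^{c_e}\le\prod_e(\E F_e)^{c_e}$. It gives the next tail bound, which is a weighted form of the one for read-$k$ families \cite{GLSS}.

\begin{Lemma}\label{lm:finner}
Let $\zeta\in\N^n$ have i.i.d.\ coordinates. Fix $i,j$ and put $y:=\P(\zeta_1\ge j)^{(d-1)/2}$. If $Y$ is $\rho_i(j,\zeta)$ or $\ell_i(S_j(\zeta))$, then
\[
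\P(Y<\E Y-\eta y)\le de^{-L},\qquad \P(Y>\E Y+\eta y+\eta^2)\le de^{-L}.
\]
\end{Lemma}

\begin{proof}
The $a$-th summand of $Y$ is $Y_a=\sum_{\ibd}\Ps(I=\ibd\mid I_a=i)\chi_{\ibd}$. Here $\chi_{\ibd}$ is an indicator depending on $(\zeta_{i_b})_{b\ne a}$, and its mean $p\le y^2$ is the same for all lists $\ibd$. Let $m:=D/d$. By Condition \ref{con:spread}, the exponents $c_{\ibd}:=m\,\Ps(I=\ibd\mid I_a=i)$ are admissible in Finner's inequality. Hence
\[
\E e^{\theta mY_a}\le\big(1+p(e^\theta-1)\big)^m\le\exp\{mp(e^\theta-1)\},\qquad\theta\in\R.
\]
By the Chernoff bounds for the Poisson law, each of the events $\{Y_a<p-\sqrt{2pL/m}\}$ and $\{Y_a>p+\sqrt{2pL/m}+L/m\}$ has probability at most $e^{-L}$. Finally, $\sqrt{2pL/m}\le\eta y/d$ and $L/m\le\eta^2/d$.
\end{proof}

The fluid equilibrium of JSQ($d$) is given by $Q_0^*=1$ and $Q^*_{j+1}=\lambda(Q_j^*)^d$. We perturb this recursion by enough to absorb the errors in Lemma \ref{lm:finner}:
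\[
f_\pm(u):=\lambda u\big(u^{(d-1)/2}\pm\eta\big)_+^2,\qquad q_0^\pm:=1,\qquad q_{j+1}^\pm:=f_\pm(q_j^\pm).
\]
The term $\lambda\eta^2u$ in $f_+$ amounts to a few uniformly routed tasks. Such tasks are also used in \cite{Mit16} to dominate the arrivals at heavily loaded bins.

For large $n$ we have $f_-(u)\le\lambda u^d\le f_+(u)\le\kappa^2u$ on $[0,1]$. So $q_j^-\le Q_j^*\le q_j^+\le\kappa^{2j}$. The numbers $e_j:=(q_j^+)^{1/2}-(q_j^-)^{1/2}$ satisfy $e_0=0$ and $e_{j+1}\le\kappa^j(de_j+2\eta)$. This gives first $e_j\le C\eta$, and then $e_j\le C\eta\kappa^j$. Thus
\begin{equation}\label{eq:width}
0\le q_j^+-q_j^-\le C\eta\kappa^j(q_j^+)^{1/2}.
\end{equation}

\begin{Proposition}\label{prop:sandwich}
One can couple $X\sim\pi$ with i.i.d.\ pairs $(X_i^-,X_i^+)_{i\in[n]}$, satisfying $X_i^-\le X_i^+$ and $\P(X_i^\pm\ge j)=q_j^\pm$, so that
\[
\P(X^-\le X\le X^+)\ge1-n^{-10}.
\]
\end{Proposition}

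\begin{proof}
Consider birth and death chains with death rate $1$ and birth rates
\[
\beta_j^\pm:=\frac{f_\pm(q_j^\pm)-f_\pm(q_{j+1}^\pm)}{q_j^\pm-q_{j+1}^\pm},
\]
where $\beta_j^-:=0$ if $q_j^-=0$. These rates are at most $(1-\kappa^2)^{-1}$. By detailed balance, the laws with tails $q^\pm$ are stationary. Put
\[
p_j^\pm:=\sum_{a=1}^d(q_{j+1}^\pm)^{a-1}(q_j^\pm)^{d-a},\qquad y_j^\pm:=(q_j^\pm)^{(d-1)/2}.
\]
We can write $f_\pm(u)=\lambda u^d\pm\lambda ug_\pm(u)$, where, in terms of $y=u^{(d-1)/2}$,
\[
g_+=2\eta y+\eta^2,\qquad g_-=y^2-(y-\eta)_+^2.
\]
Both functions are nondecreasing, so $ug_\pm(u)-vg_\pm(v)\ge(u-v)g_\pm(u)$ for $v\le u$. Also $g_-\ge\eta y$ if $y>\eta$, while $f_-=0$ if $y\le\eta$. Therefore
\begin{equation}\label{eq:beta}
\beta_j^+\ge\lambda(p_j^++\eta y_j^++\eta^2),\qquad
\beta_j^-\le\lambda(p_j^--\eta y_j^-)_+ .
\end{equation}
In particular $\beta_j^-\le\beta_j^+$.

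If $\zeta$ has i.i.d.\ coordinates with tails $q^\pm$, then $\rho_i(j,\zeta)$ has mean $p_j^\pm$ and is independent of $\zeta_i$. Condition on $\zeta_i$ and use Lemma \ref{lm:finner} and \eqref{eq:beta}. It follows that the sets
\[
A^+:=\{x:r_i(x)>\beta^+_{x_i}\text{ for some }i\},\qquad
A^-:=\{x:r_i(x)<\beta^-_{x_i}\text{ for some }i\}
\]
have probability at most $nde^{-L}$ under the respective product laws.

We now use a coupling different from the common one. Give each server $i$ its own service clock and its own Poisson random measure on $\R_+^2$ with Lebesgue intensity, all independent. At an atom $(t,v)$ of that measure, the coordinates $X_i^-$, $X_i$, $X_i^+$ increase if $v$ is below $\beta^-_{X_i^-}$, $r_i(X)$, $\beta^+_{X_i^+}$ respectively, all evaluated at $t-$. When the clock rings, those that are positive decrease. Start from i.i.d.\ ordered pairs with tails $q^\pm$, and let $X(0):=X^-(0)$. Then $X$ has generator $\Lc$. The pairs $(X_i^-,X_i^+)$ remain ordered and i.i.d., and each of $X^\pm$ is stationary.

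Suppose that $X^-\le X\le X^+$, $X^+\notin A^+$ and $X^-\notin A^-$. If $X_i=X_i^+$, then $r_i(X)\le r_i(X^+)\le\beta^+_{X_i^+}$ by the monotonicity of $\rho_i$. If $X_i=X_i^-$, then $r_i(X)\ge r_i(X^-)\ge\beta^-_{X_i^-}$. So the order persists until $X^+$ visits $A^+$ or $X^-$ visits $A^-$. By \eqref{eq:visit}, this happens by time $n^B$ with probability at most $Cn^{B+2}e^{-L}=Cn^{-18}$.

Since $q_j^-\le\lambda^j$, we have $\E V(X(0))\le n/c_0$. By Lemma \ref{lm:mixing}, $X(n^B)$ can be coupled with a vector of law $\pi$ so that they differ with probability at most $e^{-cn}$. This vector and $X^\pm(n^B)$ have the stated properties.
\end{proof}

\subsection{Estimates for the routing probabilities}

We work with the coupling of Proposition \ref{prop:sandwich}, and write $S_j:=S_j(X)$, $S_j^\pm:=S_j(X^\pm)$ and $Q_j:=Q_j(X)$. Let $\Ec$ be the event that $X^-\le X\le X^+$ and that, for both signs, all $i\in[n]$ and all $0\le j\le n$,
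\begin{equation}\label{eq:good}
\big|\ell_i(S_j^\pm)-d(q_j^\pm)^{d-1}\big|\le\eta(q_j^\pm)^{(d-1)/2}+\eta^2,\qquad
\big||S_j^\pm|/n-q_j^\pm\big|\le\eta(q_j^\pm)^{1/2}+\eta^2.
\end{equation}
Lemma \ref{lm:finner} and the binomial Chernoff bound give $\P(\Ec^c)\le2n^{-10}$. Put $u_j:=q_j^+\vee\eta^2$. By \eqref{eq:width} there is $C_1=C_1(\lambda,d)$ such that, on $\Ec$ and for $j\le n$,
\begin{equation}\label{eq:density}
|v-q_j^+|\le C_1\eta\sqrt{u_j}\quad\text{for }v\in\{q_j^-,\ |S_j^-|/n,\ Q_j,\ |S_j^+|/n\}.
\end{equation}
In particular all these numbers are at most $Cu_j$. Define
\[
U(S):=(|S|/n)^d,\qquad G(S):=W(S)-U(S).
\]
The next lemma contains the gain from $\eta$ to $\eta^2$.

\begin{Lemma}\label{lm:level}
For $0\le j\le n$,
\[
\E[G(S_j)^2;\Ec]\le Cu_j^d\,\eta^2\big(\eta^2\kappa^{2j}+n^{-1}\big).
\]
\end{Lemma}

\begin{proof}
We drop the subscript $j$. First consider $G(S^\pm)$. Let $q:=q^\pm$, $\hat q:=|S^\pm|/n$ and $\xi_i:=\one_{\{i\in S^\pm\}}$. For $A\subset[n]$ put $w_A:=\Ps(A\subset\{I_1,\dots,I_d\})$. Since $w_{\{i\}}=d/n$,
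\[
W(S^\pm)=q^d+dq^{d-1}(\hat q-q)+\sum_{2\le|A|\le d}w_A\,q^{d-|A|}\prod_{i\in A}(\xi_i-q).
\]
The terms of the last sum are orthogonal. Also $w_A\le d^2/(nD)$ for $|A|\ge2$, and $\sum_Aw_A=2^d$. So the sum has second moment at most $Cq^d/(nD)$. On $\Ec$ we have
\[
|U(S^\pm)-q^d-dq^{d-1}(\hat q-q)|\le Cu^{d-2}(\hat q-q)^2,
\]
and $\E(\hat q-q)^4\le3q^2/n^2+q/n^3\le4u^2/n^2$. Since $2d-2\ge d$, we obtain
\begin{equation}\label{eq:iid}
\E[G(S^\pm)^2;\Ec]\le\frac{Cu^d}{nD}\le\frac{Cu^d\eta^2}{n}.
\end{equation}

Let $\delta:=|S^+\setminus S^-|/n$ and $y:=u^{(d-1)/2}$. We claim that on $\Ec$
\begin{equation}\label{eq:second}
|G(S)|\le|G(S^-)|+|G(S^+)|+C\delta\eta y.
\end{equation}

Suppose first that $y\le\eta$. By the monotonicity of $W$ and $U$,
\[
|G(S)|\le|G(S^-)|+|G(S^+)|+U(S^+)-U(S^-).
\]
Moreover $U(S^+)-U(S^-)\le C\delta y^2\le C\delta\eta y$, so \eqref{eq:second} holds.

Suppose now that $y>\eta$. Pass from $S^-$ to $S$ by adding at most $n\delta$ servers one at a time. By \eqref{eq:increment}, adding $i$ increases $nW$ by a number between $\ell_i(S^-)$ and $\ell_i(S^+)$. It increases $nU$ by a number between $d(|S^-|/n)^{d-1}$ and $d(|S^+|/n)^{d-1}$. For $v$ as in \eqref{eq:density},
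\[
|v^{d-1}-(q^+)^{d-1}|\le C\eta u^{d-3/2}\le C\eta y.
\]
Together with \eqref{eq:good}, this shows that all four endpoints are within $C\eta y$ of $d(q^+)^{d-1}$. Each addition therefore changes $G$ by at most $C\eta y/n$, and \eqref{eq:second} follows.

Finally, $n\delta$ is binomial with parameters $n$ and $q^+-q^-$. So $\E\delta^2\le Cu(\eta^2\kappa^{2j}+n^{-1})$ by \eqref{eq:width}. Combine this with \eqref{eq:iid} and \eqref{eq:second}.
\end{proof}

In state $x$, a task joins a queue of length $j$ with probability $R_j(x):=W(S_j(x))-W(S_{j+1}(x))$. Under sampling with replacement this probability is $\bar R_j(x):=Q_j(x)^d-Q_{j+1}(x)^d$. Set
\[
h(x):=\lambda n\sum_{j\ge0}\Big(\sqrt{R_j(x)}-\sqrt{\bar R_j(x)}\Big)^2 .
\]

\begin{Proposition}\label{prop:h}
We have $\pi(h)\le Cn\eta^4$.
\end{Proposition}

\begin{proof}
Choose a constant $C_2\ge1$ with $C_1/C_2\le(1-\kappa^2)/3$. Let $J$ be the first $j$ with $q_j^+\le(C_2\eta)^2$. Then $J\le C\log n$. For $j<J$ we have $u_j=q_j^+$, and on $\Ec$ the bound \eqref{eq:density} gives
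\[
Q_j\ge(1-C_1/C_2)u_j,\qquad Q_{j+1}\le(\kappa^2+C_1/C_2)u_j .
\]
Hence $\bar R_j\ge cu_j^d$. Since $R_j-\bar R_j=G(S_j)-G(S_{j+1})$ and $u_{j+1}\le u_j$,
\[
\Big(\sqrt{R_j}-\sqrt{\bar R_j}\Big)^2\le\frac{(R_j-\bar R_j)^2}{\bar R_j}
\le C\,\frac{G(S_j)^2}{u_j^d}+C\,\frac{G(S_{j+1})^2}{u_{j+1}^d}.
\]
By Lemma \ref{lm:level}, the sum of these terms over $j<J$ has expectation on $\Ec$ at most $C(\eta^4+J\eta^2/n)\le C\eta^4$.

On $\Ec$, the sum over $j\ge J$ is at most $W(S_J)+Q_J^d\le W(S_J^+)+Cu_J^d$. Here $\E W(S_J^+)=(q_J^+)^d\le u_J^d\le C\eta^4$. On $\Ec^c$ we use $h\le2n$.
\end{proof}

\subsection{Completion of the proof}

Define a chain $\tilde X$ on $\N^n$ with initial law $\pi$ and the same departure rates as $X$. Its arrival rate at a server $i$ with $x_i=j$ is
\[
\tilde r_i(x):=\begin{cases}
r_i(x)\,\bar R_j(x)/R_j(x),&R_j(x)>0,\\
\lambda n\bar R_j(x)/\#\{k:x_k=j\},&R_j(x)=0.
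\end{cases}
\]
Since $\sum_{i:x_i=j}r_i=\lambda nR_j$, we have
\[
\sum_{i:x_i=j}\tilde r_i=\lambda n\bar R_j,\qquad \sum_i\big(\sqrt{r_i}-\sqrt{\tilde r_i}\big)^2=h.
\]
By the first identity, the occupancy process $\tilde Q$ of $\tilde X$ is a Markov chain with the transition rates of $\bar Q^n$. By the second identity, Lemma \ref{lm:hellinger} and Proposition \ref{prop:h}, the laws of $Q^n$ and $\tilde Q$ on $[0,t_0+T]$ are at distance at most
\begin{equation}\label{eq:path}
10\sqrt{(t_0+T)\,\pi(h)}\le C\eta^2\sqrt{n(t_0+T)}.
\end{equation}

We now use \cite[Theorem 1.1]{LM}, which concerns sampling with replacement. It states that for each $c_1>0$ there is $\alpha>0$ such that, for any initial law, the distance to stationarity at time $t$ is at most
\[
ne^{-\alpha t}+2e^{-\alpha n}+\P(\|X(0)\|_1>c_1n)+\P(\|X(0)\|_\infty>\alpha t).
\]
Take $X(0)\sim\pi$. By Proposition \ref{prop:sandwich}, the bound $q_j^+\le\kappa^{2j}$ and Chebyshev's inequality, this expression is at most $C/n$ for a large constant $c_1$ and $t=t_0:=C\log n$. So the law of $(\tilde Q(t_0+t))_{t\le T}$ is within $C/n$ of that of $(\bar Q^n(t))_{t\le T}$.

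Since $Q^n$ is stationary, \eqref{eq:path} now proves \eqref{eq:main} with $\bar Q^n$ in place of $\hat Q^n$. The JSQ($d$) rule is $(n-1)$-spread, hence $D$-spread. So the same bound holds between $\hat Q^n$ and $\bar Q^n$, and the triangle inequality finishes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We keep the notation of Section \ref{sec:upper}. Servers that are sampled together are positively correlated, so slightly more tasks have to wait than under JSQ($d$). We measure this excess by the bounded function
\[
H(x):=W(S_1(x))-\lambda^d-d\lambda^{d-1}(Q_1(x)-\lambda).
\]
We have $|H-G(S_1)|\le C(Q_1-\lambda)^2$ and $q_1^\pm=\lambda(1\pm\eta)^2$. So \eqref{eq:density} and Lemma \ref{lm:level} give
\begin{equation}\label{eq:H2}
\pi(H^2)\le C\eta^4\le C\log^2n/D^2 .
\end{equation}

\subsection{The stationary mean of $H$}

Let $m_{ij}:=\pi(x_i\ge j)$ and $m_i:=m_{i1}$. Then $\sum_im_i=\lambda n$, and $|m_i-\lambda|\le C\eta$ by Proposition \ref{prop:sandwich}. No symmetry of the rule is assumed, so the $m_i$ may differ. We first show that these differences are negligible.

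\begin{Lemma}\label{lm:marginals}
We have $\frac1n\sum_i(m_i-\lambda)^2\le C\eta^{5/2}\log n=o(1/D)$.
\end{Lemma}

\begin{proof}
We begin by showing that, for any levels $j_1,\dots,j_d$,
\begin{equation}\label{eq:indep}
\Es\,\Big|\pi\big(x_{I_b}\ge j_b\text{ for all }b\big)-\prod_bm_{I_bj_b}\Big|\le C\eta^{3/2}.
\end{equation}
Replace $X$ by $X^-$ on the event where the enclosure fails. This changes the left side by $O(n^{-10})$. For a fixed list $\ibd$, write
\[
\xi_b^-:=\one_{\{X^-_{i_b}\ge j_b\}},\qquad \delta_b:=\one_{\{X_{i_b}\ge j_b\}}-\xi_b^-.
\]
Then $0\le\delta_b\le\one_{\{X^-_{i_b}<j_b\le X^+_{i_b}\}}$. By \eqref{eq:width} and the independence of the pairs, $\E\delta_b\le C\eta$ and $\E\delta_a\delta_b\le C\eta^2$ for $a\ne b$. Expanding both products, the difference in \eqref{eq:indep} at $I=\ibd$ equals
\[
\sum_b\Cov(\delta_b,\chi_{\ibd,b})+O(\eta^2),\qquad \chi_{\ibd,b}:=\prod_{a\ne b}\xi_a^-.
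\]
Fix $b$ and the value $i_b=k$, which determines the variable $\delta_b$. Let $\sigma(\ibd)$ be the sign of the covariance. The conditional average of its absolute value is $\Cov(\delta_b,Y)$, where
\[
Y:=\sum_{\ibd}\Ps(I=\ibd\mid I_b=k)\,\sigma(\ibd)\,\chi_{\ibd,b}.
\]
Two independent lists from this conditional law share a server other than $k$ with probability at most $d^2/D$. So $\Var Y\le d^2/D$ and $\Cov(\delta_b,Y)\le C\sqrt{\eta/D}\le C\eta^{3/2}$. This proves \eqref{eq:indep}.

For an array $v=(v_{ij})$ whose rows are tails of laws on $\N$, let $\nu_v$ be the product of these laws. For $j\ge1$ put
\[
F_{ij}(v):=\nu_v\big(\Lc\one_{\{x_i\ge j\}}\big)
=\lambda(v_{i,j-1}-v_{ij})\,\nu_v\big(\rho_i(j-1,\cdot)\big)-v_{ij}+v_{i,j+1}.
\]
If $v\le v'$ and $v_{ij}=v'_{ij}$, then $F_{ij}(v)\le F_{ij}(v')$. Also $F$ vanishes at the array all of whose rows equal $Q^*$. Hence the array $v_{ij}:=m_{ij}\wedge Q_j^*$ satisfies $F_{ij}(v)\le|F_{ij}(m)|$ for all $i,j$. Summing, and using $\Lc\|x\|_1=\lambda n-|S_1(x)|$, we get
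\begin{equation}\label{eq:kato}
\frac12\sum_i|m_i-\lambda|=\sum_i(\lambda-m_i)_+=\sum_{i,j}F_{ij}(v)\le\sum_{i,j}|F_{ij}(m)|.
\end{equation}

The stationary law $\pi$ has the same marginals as $\nu_m$. So $F_{ij}(m)=(\nu_m-\pi)(\one_{\{x_i=j-1\}}r_i)$. By \eqref{eq:rho} and \eqref{eq:indep}, $\frac1n\sum_i|F_{ij}(m)|\le C\eta^{3/2}$. This average is also at most $\frac dn\sum_im_{i,j-1}\le C\lambda^{j/2}$, because $\pi(V)\le n/c_0$. Thus the right side of \eqref{eq:kato} is at most $Cn\eta^{3/2}\log n$. It remains to use $|m_i-\lambda|\le C\eta$ and $D\ge\sqrt n$.
\end{proof}

\begin{Proposition}\label{prop:bias}
Under the assumptions of Theorem \ref{thm:lower}, $\liminf_{n\to\infty}D\,\pi(H)>0$.
\end{Proposition}

\begin{proof}
We use a quantitative form of Harris's correlation inequality \cite{Har}. Let $P_t$ be the semigroup of $X$ and $r(x,x')$ its jump rates. For bounded $f,g$, differentiating $\pi(P_tf\,P_tg)$ in $t$ gives
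\begin{equation}\label{eq:harris}
\Cov_\pi(f,g)=\int_0^\infty\sum_{x,x'}\pi(x)\,r(x,x')\,[P_tf(x)-P_tf(x')]\,[P_tg(x)-P_tg(x')]\,dt.
\end{equation}
Jumps occur only between comparable states, and $P_t$ preserves monotonicity. So all terms are nonnegative when $f$ and $g$ are nondecreasing.

Take $f=\one_{\{x_i\ge1\}}$ and $g=\one_{\{x_k\ge1\}}$ with $i\ne k$. Keep only the terms with $t\le1$, $x_i=1$, $x_k=0$, and $x'$ obtained from $x$ by a departure at $i$. Run the common coupling from $x$ and $x'$. If no event in $[0,t]$ involves $i$, then $f$ differs in the two copies at time $t$. So $P_tf(x)-P_tf(x')\ge c$. Suppose instead that the only event in $[0,t]$ involving $i$ or $k$ is one arrival with $(I_1,I_2)=(i,k)$. That task joins $k$ in the first copy and $i$ in the second. So $P_tg(x)-P_tg(x')\ge c\,t\,w(i,k)$. By Proposition \ref{prop:sandwich},
\[
\pi(x_i=1,\,x_k=0)\ge(q_1^--q_2^+)(1-q_1^+)-n^{-10}\ge c.
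\]
Therefore $\Cov_\pi(f,g)\ge c\,w(i,k)$.

Applying the positivity in \eqref{eq:harris} to the remaining $d-2$ servers of the list, we get
\[
\pi(W(S_1))\ge\Es\Big[\big(m_{I_1}m_{I_2}+c\,w(I_1,I_2)\big)\prod_{b\ge3}m_{I_b}\Big].
\]
Expand $\prod_bm_{I_b}$ around $\lambda$. The linear term has mean zero, since each $I_b$ is uniform. As $\pi(Q_1)=\lambda$ and $m_i\ge\lambda/2$ for large $n$,
\[
\pi(H)=\pi(W(S_1))-\lambda^d\ge c\,\Es\,w(I_1,I_2)-\frac Cn\sum_i(m_i-\lambda)^2 .
\]
Now apply \eqref{eq:tight} and Lemma \ref{lm:marginals}.
\end{proof}

\subsection{Time averages and the test}

\begin{Lemma}\label{lm:time}
For the stationary chain, large $n$ and $T>0$,
\[
\Var\Big(\frac1T\int_0^TH(X(t))\,dt\Big)\le\frac{C\log^3n}{TD^2}+Cn^{-8}.
\]
\end{Lemma}

\begin{proof}
Choose $j_0$ with $d\kappa^{2j_0}\le1/8$, and let $\Gc:=\{x:\max_i\ell_i(S_{j_0}(x))\le1/4\}$. By \eqref{eq:good}, $\pi(\Gc^c)\le2n^{-10}$. Put $\alpha_1:=1$ and
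\[
\alpha_{j+1}:=\alpha_j/(2d)\quad(j<j_0),\qquad \alpha_{j+1}:=(2\wedge\lambda^{-1/2})\,\alpha_j\quad(j\ge j_0).
\]
Let $\Psi(x):=\sum_{j\ge1}(\alpha_1+\dots+\alpha_j)|S_j(x)|$. Then $1\le\alpha_1+\dots+\alpha_j\le C\alpha_j$ and $\Psi\le CV$. Summation by parts gives
\[
\Lc\Psi(x)=\lambda n+\sum_{j\ge1}\big[\lambda n\alpha_{j+1}W(S_j(x))-\alpha_j|S_j(x)|\big].
\]
If $x'\in\Gc$, then $\alpha_{j+1}\ell_i(S_j(x'))\le\alpha_j/2$ for all $i$ and $j\ge1$. So, by \eqref{eq:increment}, for $x\le x'\in\Gc$,
\[
\Lc\Psi(x')-\Lc\Psi(x)\le-\frac12\sum_{j\ge1}\alpha_j\big(|S_j(x')|-|S_j(x)|\big)\le-c\,[\Psi(x')-\Psi(x)].
\]

Let $X^0\le X$ start empty, under the common coupling. The process $e^{ct}[\Psi(X(t))-\Psi(X^0(t))]$, stopped when $X$ first lies outside $\Gc$, is a nonnegative supermartingale. With \eqref{eq:visit} this gives
\[
\P(X(t)\ne X^0(t))\le Cne^{-ct}+C(1+nt)n^{-10},
\]
which is at most $n^{-8}$ at $t=t_1:=C\log n$. For $t\ge t_1$, start the empty copy at time $t-t_1$. Its state at time $t$ is independent of $X(0)$, so $|\Cov(H(X(0)),H(X(t)))|\le Cn^{-8}$. For $t<t_1$, bound this covariance by \eqref{eq:H2}. Integrating proves the lemma.
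\end{proof}

We can now finish the proof. Write $T=T_n$. Let $N$ be the total number of upward jumps in $[0,T]$ of the coordinates $Q_j^n$, $j\ge2$. Consider the following function of the occupancy path:
\[
Z:=\frac{N}{\lambda nT}-\lambda^d-\frac{d\lambda^{d-1}}T\int_0^T(Q_1^n(t)-\lambda)\,dt.
\]
The jumps counted by $N$ have intensity $\lambda nW(S_1(X(t)))$. Therefore
\[
Z=\frac1T\int_0^TH(X(t))\,dt+M,\qquad \E M^2\le\frac1{\lambda nT}=o(D^{-2}).
\]
By Proposition \ref{prop:bias} and Lemma \ref{lm:time}, there is $\eps>0$ such that $\P(DZ>\eps)\to1$ under the given rules.

The same decomposition holds for JSQ($d$), with $H$ defined from the uniform rule. That rule is $(n-1)$-spread, so \eqref{eq:H2} gives
\[
\E Z^2\le\frac{C\log^2n}{n^2}+\frac{C}{nT}=o(D^{-2}).
\]
Hence $\P(DZ>\eps)\to0$ under JSQ($d$), and $\TV_n(T_n)\to1$. \qed

\appendix

\section{A total variation bound for Markov chains}\label{sec:app}

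The following is a special case, with a different constant, of the Hellinger process bound of Kabanov, Liptser and Shiryaev \cite{KLS}. No absolute continuity is assumed. We include a short proof.

\begin{Lemma}\label{lm:hellinger}
Let $Y$ and $\tilde Y$ be Markov chains on a countable set with the same initial law. Suppose that their jump rates $r(x,y)$ and $\tilde r(x,y)$ have bounded row sums. Put
\[
h(x):=\sum_y\Big(\sqrt{r(x,y)}-\sqrt{\tilde r(x,y)}\Big)^2,\qquad \eps^2:=\E\int_0^Th(Y(t))\,dt.
\]
Then the laws of $Y$ and $\tilde Y$ on $[0,T]$ are within $10\eps$ in total variation.
\end{Lemma}

\begin{proof}
Let $Y'$ have the same initial law, with rates $r':=\tilde r$ where $r/4\le\tilde r\le4r$, and $r':=r$ elsewhere. Where $r'\ne r$,
\[
r\log(r/r')-r+r'\le(r-r')^2/r'\le9\big(\sqrt r-\sqrt{\tilde r}\big)^2 .
\]
So the relative entropy of the law of $Y$ with respect to that of $Y'$ is at most $9\eps^2$. By Pinsker's inequality, these laws are within $3\eps$.

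Where $r'\ne\tilde r$ we have $|r'-\tilde r|\le3(\sqrt r-\sqrt{\tilde r})^2$. Hence $Y'$ and $\tilde Y$ can be coupled so that, while they agree, they separate at rate at most $3h(Y')$. They separate by time $T$ with probability at most
\[
3\eps+\P\Big(\int_0^Th(Y'(t))\,dt>\eps\Big)\le6\eps+\P\Big(\int_0^Th(Y(t))\,dt>\eps\Big)\le7\eps.
\]
The triangle inequality gives the result.
\end{proof}

\end{document}
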